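\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\step}[1]{\medskip\noindent$#1^{\mathrm{o}}$.\ }

\begin{document}

\title{On a transient two-chunk file-sharing system\\
with a globally stable large system limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Norros, Reittu and Eirola asked whether stability of the deterministic
large system limit of a file-sharing system is sufficient or necessary
for stability of the system itself. We answer both questions for
symmetric two-chunk algorithms built like their Enforced Friedman
system, where an empty peer samples the population until it decides to
download. If the peers have no memory, global asymptotic stability of
the limit is sufficient, at every input rate, but not necessary. One
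private bit of memory destroys sufficiency. For every $\epsilon>0$ we
construct a one-bit algorithm whose limit has a globally attracting
sink, although the stochastic system is transient for every large input
rate $\lambda$ and, with positive probability, grows at rate at least
$(1-\epsilon)\lambda$. The algorithm uses a fixed but very large sample
size.
\end{abstract}

\section{Introduction}

Peers arrive at rate $\lambda$ in a network where a persistent seed
holds a file of two chunks. They collect the chunks through random
contacts and leave as soon as they have both. Such a system is
threatened by imbalance. When one chunk is rare, its holders find the
other chunk quickly and depart, so that it may stay rare for ever. A good
chunk selection algorithm should prevent this for every $\lambda$.

A common way to test an algorithm is to multiply the input rate and the
population by a large factor and study the limiting differential
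equation. Massouli\'e and Vojnovi\'c \cite{MV} applied this \emph{large
system limit} to random contact systems. Norros, Reittu and Eirola
\cite{NRE} used it to compare five two-chunk systems. Their preferred
one, the Enforced Friedman system, lets an empty peer sample three peers
and download the minority chunk if there is one. They proved that its
limit is globally asymptotically stable. They also pointed out
\cite[Section 2]{NRE} that no implication in either direction was known
between stability of the limit and stability of the Markov process.

Later work has gone around this question by treating the Markov process
directly. Hajek and Zhu \cite{HZ,ZH} found the stability region when
every useful chunk is accepted, and the symmetric model of \cite{MV}
lies on its border. O\u{g}uz, Anantharam and Norros \cite{OAN}, who note
the same gap, give a Lyapunov function for the stochastic Enforced
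Friedman system and a stable protocol for any number of chunks. Further
stable protocols appear in \cite{BW,RPS,KMS}. Fluid limit criteria such
as \cite{Dai} concern a different scaling, in which time is accelerated
and $\lambda$ is fixed.

The closest counterexamples that we know of are chemical reaction
networks. There a stable differential equation can come with a transient
process \cite{AM,ACKN}, and an exploding equation with a positive
recurrent process \cite{AL}. These examples have superlinear rates. In
the transient one of \cite{AM}, the process escapes inside a strip along
an axis, where the restoring reactions cannot fire for lack of
molecules. A file-sharing system seems better protected. Each peer acts
at rate one, and the seed keeps both chunks available, so that no
sampling rule is ever disabled. Can the limit be trusted here?

We study this for \emph{waiting room algorithms}. These keep the
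architecture of the Enforced Friedman system, but let an empty peer use
any sample size, a finite private memory, and any rule that treats the
two chunks alike. We prove the following.
\begin{enumerate}
\item[(i)] Without memory, global asymptotic stability of the limit
implies positive recurrence for every $\lambda$ (Proposition
\ref{memless}).
\item[(ii)] The converse fails for a memoryless rule with five contacts
(Proposition \ref{five}).
\item[(iii)] For every $\epsilon>0$ there is an algorithm with two memory
states whose limit has a globally attracting sink (Proposition
\ref{detprop}), but whose Markov process is transient for all large
$\lambda$. With positive probability its population grows at rate at
least $(1-\epsilon)\lambda$ (Proposition \ref{stochprop}).
\end{enumerate}
The main result is (iii). By (i), its memory size is the least possible
in this class, and no population can grow faster than $\lambda$. The
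state space is $\mathbb N^4$, as for the largest models of \cite{NRE},
and the equilibrium of the limit can be made arbitrarily close to that
of the Enforced Friedman system. The escape takes place through cycles
of geometrically growing size, and in every cycle the rare chunk reaches
a fixed positive share.

The construction draws on a known feature of slow--fast differential
equations, the delayed loss of stability. A species that has become
exponentially rare needs a long time to reappear; see \cite{JKPS} for
epidemic models and \cite{LS} for the effect of migration on such tiny
densities. The limit has this delay, and the seed removes it from the
stochastic system. Our algorithm is designed so that its stability
depends on the delay. Proving transience through growing cycles goes
back at least to Rybko and Stolyar \cite{RS}.

Section \ref{prelim} defines the class of algorithms. Section
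\ref{models} treats the systems in the order above, and Section
\ref{concl} discusses the scope of the results.

\section{Definitions and preliminaries}\label{prelim}

Let $X$ and $Y$ count the non-seed peers holding chunk 0 and chunk 1,
and let $Z$ count the empty peers. As in \cite{NRE}, a \emph{contact} is
a uniform choice among the $X+Y$ non-empty peers and the seed. A peer
with one chunk makes contacts at rate one and leaves on meeting the seed
or a holder of the other chunk. Thus $X$ and $Y$ decrease by one at the
rates
\begin{equation}\label{dep}
\frac{X(Y+1)}{X+Y+1}\quad\text{and}\quad\frac{(X+1)Y}{X+Y+1}.
\end{equation}

A \emph{waiting room algorithm} specifies what the empty peers do. They
arrive as a Poisson process of rate $\lambda$, all in the same one of
finitely many memory states. At rate one, each of them performs a
\emph{round} consisting of a fixed number of independent contacts, in
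which the seed shows a random chunk. Each contact therefore shows chunk
0 with probability
\[
p=\frac{X+\frac12}{X+Y+1},
\]
and chunk 1 with probability $q=1-p$. Using its memory state, the chunks
shown and private randomness, the peer then downloads one of the chunks
shown, changes its memory state, or does nothing. We always require the
rule to be invariant under exchanging the two chunks. It does not depend
on $\lambda$.

The resulting Markov process is \emph{stable} if it is irreducible and
positive recurrent. Its \emph{large system limit} is the differential
equation given by the drift, after replacing $p$ by $x/(x+y)$ and both
rates (\ref{dep}) by $xy/(x+y)$. This is the limit of \cite{NRE}; it
approximates the scaled process on bounded time intervals \cite{Kurtz}.
The limit is \emph{globally asymptotically stable} if it has exactly one
equilibrium in the open positive orthant and every trajectory from that
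orthant converges to it. An equilibrium is a \emph{sink} if all
eigenvalues of the linearisation have negative real parts.

In the limit we use the variables
\[
\rho=x+y,\qquad p=\frac x\rho,\qquad q=\frac y\rho,\qquad
w=pq\in(0,\tfrac14],\qquad r=\frac z\rho .
\]
When $w$ is small, it is approximately the share of the rare chunk. In
both of our examples the limit satisfies
\begin{equation}\label{form}
\dot z=\lambda-(\kappa+\nu)wz,\quad
\dot x=(\kappa q+\nu p)wz-w\rho,\quad
\dot y=(\kappa p+\nu q)wz-w\rho,
\end{equation}
with state-dependent coefficients $\kappa,\nu\ge0$. In the language of
\cite{NRE}, the $\kappa$-terms are Friedman input and the $\nu$-terms
are plain random contact input. The Enforced Friedman system has
$\kappa=3$ and $\nu=0$. Put
\[
R=\kappa r,\qquad \tau_t=\int_0^tw_s\D s .
\]
From (\ref{form}) we get $\frac{\D}{\D t}\log(x/y)=(p-q)(1-R)$, and then,
since $(p-q)^2=1-4w$,
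\begin{align}
\dot w&=w(1-4w)(R-1),\label{weq}\\
\dot r&=\lambda/\rho+wr\bigl(2-(\kappa+\nu)(1+r)\bigr),\label{req}\\
\dot\rho&=w\rho\bigl((\kappa+\nu)r-2\bigr),\label{rhoeq}\\
\dot x-\dot y&=-(\kappa-\nu)\,wr\,(x-y).\label{deq}
\end{align}
The rare chunk thus gains ground exactly when $R>1$. We shall often
measure time by the clock $\tau$.

The next lemma says that a supercritical rare chunk returns quickly in
the presence of the seed. Its proof is in the Appendix.

\begin{lemma}\label{bd}
Let $0<\epsilon\le1$ and let $n\ge1$ be an integer. Suppose that, before
a stopping time $\zeta$, we have $Y<n$, the intensity of $Y\to Y+1$ is
at least $(1+\epsilon)(Y+\frac12)$, and the intensity of $Y\to Y-1$ is
at most $Y$. Then $\mathbb E\zeta\le4(1+\log n)/\epsilon$.
\end{lemma}

\section{Models and results}\label{models}

\subsection{Memoryless systems}

With one memory state, an empty peer downloads chunk 0 at rate $f(p)$
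and chunk 1 at rate $f(q)$. Here $f$ is a non-negative combination of
monomials $p^iq^j$, so it is either identically zero or positive on
$(0,1)$. The large system limit is
\[
\dot z=\lambda-z(f(p)+f(q)),\qquad \dot x=zf(p)-w\rho,\qquad
\dot y=zf(q)-w\rho .
\]

\begin{proposition}\label{memless}
If the limit of a memoryless waiting room algorithm is globally
asymptotically stable, then
\begin{equation}\label{minor}
f\not\equiv0\quad\text{and}\quad f(p)\le f(1-p)\ \text{ for }
p\in[\tfrac12,1].
\end{equation}
Under (\ref{minor}), the stochastic system is stable for every
$\lambda>0$.
\end{proposition}

\begin{proof}
If $f\equiv0$, there is no equilibrium. Otherwise every $p\in(0,1)$ with
$f(p)=f(q)$ gives an equilibrium, with $z=\lambda/(2f(p))$ and
$\rho=\lambda/(2pq)$. One of them has $p=\frac12$, so uniqueness forces
$f(p)-f(q)$ to have a constant sign on $(\frac12,1)$. If the sign were
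positive, $x-y$ would increase along every trajectory with $x_0>y_0$,
and could not tend to zero. This gives (\ref{minor}).

Now assume (\ref{minor}). The process is irreducible. We use the function
$V=(X-Y)^2+2(2Z+X+Y)$, given for the Enforced Friedman system in
\cite[Theorem 5.1]{OAN}. Let $J$ be the total rate of first and second
downloads. Each download changes $X-Y$ by $\pm1$ and lowers $2Z+X+Y$ by
one. The drift of $X-Y$ is $Z(f(p)-f(q))-(X-Y)/(X+Y+1)$, and
$(X-Y)(f(p)-f(q))\le0$. Hence the drift of $V$ is at most
\[
4\lambda-J-\frac{2(X-Y)^2}{X+Y+1}
\le4\lambda-Zf(p)-\frac{(X+Y)^2}{2(X+Y+1)} .
\]
This is below $-1$ outside a finite set, and Foster's criterion applies.
\end{proof}

\subsection{Five Contact system}

Let an empty peer make five contacts and download only if they split
3--2, taking the minority chunk. Then $f(p)=10p^2q^3$, and the limit is
(\ref{form}) with $\kappa=10w$ and $\nu=0$.

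\begin{proposition}\label{five}
The limit of the Five Contact system has a non-empty open set of
trajectories with $z_t/t\to\lambda$. The stochastic system is stable for
every $\lambda>0$.
\end{proposition}

\begin{proof}
Consider the set $\{R<\frac12,\ w<\frac1{16},\ z>8\lambda\}$. On its
closure, (\ref{weq}) and (\ref{req}) give $\dot w\le-\frac38w$ and
\[
\dot R/R\le-\tfrac38+\lambda/z+2w<0 .
\]
Moreover, $\dot z=\lambda-10w^2z>0$ when $z=8\lambda$. So the set is
forward invariant, and $w$ decays exponentially in it. Since
$z_t\le z_0+\lambda t$, the integral $\int_0^\infty w^2z\D t$ is finite
and $z_t/t\to\lambda$. The second claim follows from Proposition
\ref{memless}.
\end{proof}

\subsection{Hasty Friedman system}

Our main example has one integer parameter $L$. Set
\[
K=L^3,\qquad \omega=L^{-4},\qquad \eta=L^{-10},\qquad m=L^{22},\qquad
h=1/m .
\]
From now on $L$ exceeds a sufficiently large absolute constant, and all
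constants implicit in $O(\cdot)$ are absolute.

A \emph{probe} consists of two contacts and a fair coin toss. It
succeeds if the contacts show different chunks and the coin shows heads,
which has probability $w=pq$. An empty peer is either \emph{patient} or
\emph{hasty}, and it arrives patient. Each round starts with three
contacts.
\begin{itemize}
\item If they split 2--1, the peer makes $K$ probes. It downloads the
minority chunk of the triple with probability 1 if some probe succeeds,
and with probability $\frac16$ otherwise.
\item If they agree and the peer is patient, it makes $m$ probes. If
exactly one succeeds, it becomes hasty with probability $\eta$.
\item If they agree and the peer is hasty, it tosses a fair coin. On
heads it makes two batches of $L$ probes, and if both contain a success,
it downloads whatever one further contact shows. On tails it makes one
probe, and becomes patient if that succeeds.
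\end{itemize}
All the contacts can be drawn at the start of the round, so this is a
waiting room algorithm with two memory states. With
$\pi_n=1-(1-w)^n$, define
\begin{align*}
\kappa&=\tfrac12+\tfrac52\pi_K,&
\varphi&=\tfrac12(1-3w)\pi_L^2,\\
\alpha&=\eta(1-3w)\,mw(1-w)^{m-1},&
\gamma&=\tfrac12(1-3w)w .
\end{align*}
Let $A$ and $B$ count the patient and hasty peers, so that $Z=A+B$. The
transitions are listed in Table \ref{tab}. Since $0<w\le\frac14$ in every
state, the process is irreducible on $\mathbb N^4$.

\begin{table}[ht]
\centering
\begin{tabular}{lc|lc}
move of one peer&rate&move of one peer&rate\\\hline
arrival to $A$&$\lambda$&exit from $X$ or $Y$&see (\ref{dep})\\
$A$ to $B$&$\alpha A$&$B$ to $A$&$\gamma B$\\
$A$ to $X$&$\kappa wqA$&$B$ to $X$&$(\kappa wq+\varphi p)B$\\
$A$ to $Y$&$\kappa wpA$&$B$ to $Y$&$(\kappa wp+\varphi q)B$
\end{tabular}
\caption{Hasty Friedman system.}\label{tab}
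\end{table}

The large system limit is
\begin{equation}\label{ode}
\begin{aligned}
\dot a&=\lambda-(\kappa w+\alpha)a+\gamma b,&\quad
\dot x&=\kappa wzq+\varphi bp-w\rho,\\
\dot b&=\alpha a-(\kappa w+\varphi+\gamma)b,&
\dot y&=\kappa wzp+\varphi bq-w\rho,
\end{aligned}
\end{equation}
where $z=a+b$. It has the form (\ref{form}) with $\nu=\beta\varphi/w$,
where $\beta=b/z$ is the hasty fraction. Solutions stay positive and
exist for all time, because each coordinate decays at most exponentially
and the sum of the coordinates grows at rate at most $\lambda$.

We record some bounds. The function $\kappa$ is increasing, with values
in $[\frac12,3]$. From $\frac12\min(nw,1)\le\pi_n\le\min(nw,1)$ we get
\begin{equation}\label{bounds}
\kappa=\tfrac12+O(Kw),\quad \nu\le\min(L^2w,L\beta),\quad
\varphi\ge\tfrac1{32}\min(Lw,1)^2,\quad \tfrac18w\le\gamma\le w .
\end{equation}
The rate $\alpha$ is concentrated around $w=h$:
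\begin{equation}\label{alpha}
\begin{gathered}
\alpha\le\eta\min(1,mw),\qquad
\int_0^{1/4}\alpha\,\frac{\D w}{w}\le\eta,\\
\alpha\ge\tfrac14\eta mw\ \text{ for }w\le h,\qquad
\alpha\le\eta w\ \text{ for }w\ge\tfrac12\omega .
\end{gathered}
\end{equation}

Informally, the system works as follows. Suppose that the population is
huge, one chunk is very rare, and $r$ is well below 2. Then
$R\approx r/2<1$, and arrivals slowly fill the waiting room.
\begin{itemize}
\item In the limit, $w$ becomes exponentially small. When it finally
returns, $r$ is well above 2, and $w$ crosses the levels near $h$ in a
time of order one. Few peers become hasty, and Friedman input reduces
the imbalance.
\item In the stochastic system, the rare chunk returns as soon as $r$
reaches 2. It is barely supercritical and spends a time of order
$h^{-1/2}\gg1/\eta$ near the level $h$. Almost all waiting peers become
hasty. When $w$ rises further, they download the common chunk in large
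numbers and recreate the shortage on a larger scale.
\end{itemize}

\subsection{Stability of the Hasty Friedman limit}

We must rule out that a trajectory of (\ref{ode}) imitates the second
scenario again and again. The first lemma shows that, after some time, a
large population cannot descend to small values of $w$ with $R$ close to
one. Let $r_1=1/\kappa(\omega)=2-O(1/L)$ and
\[
\Omega=\bigl\{w>\omega,\quad \tfrac12<r<r_1,\quad
\tfrac34<R<\tfrac54,\quad z>8\lambda/\omega\bigr\}.
\]

\begin{lemma}\label{noentry}
For every trajectory of (\ref{ode}) there is a finite time $t_*\ge0$
after which it lies outside $\Omega$.
\end{lemma}

\begin{proof}
On the closure of $\Omega$ we have $\kappa=R/r\le\frac52$, that is,
$(1-w)^K\ge\frac15$. Consequently $w\le2/K$, $\nu\le2/L$ and
$\kappa'(w)/\kappa\ge K/5$. By (\ref{req}) and (\ref{weq}),
\[
\frac{\dot r}{wr}=\frac{\lambda}{zw}+2-R\Bigl(1+\frac1r\Bigr)+O(1/L),
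\qquad
\frac{\dot R}{wR}=\frac{\kappa'}{\kappa}(1-4w)(R-1)+O(1),
\]
where $0<\lambda/(zw)\le\frac18$. Also
$\dot z\le\lambda-\frac12\omega z\le-\frac38\omega z$. We inspect the
boundary.
\begin{itemize}
\item If $r=r_1$, then $R(1+1/r)\le\frac{15}8+O(1/L)$, so $\dot r>0$.
\item If $r=\frac12$, then $R(1+1/r)\ge\frac94$, so $\dot r<0$.
\item If $R=\frac34$ or $R=\frac54$, then $\dot R$ has the sign of $R-1$.
\item If $z=8\lambda/\omega$, then $\dot z<0$.
\item If $w=\omega$ and $r<r_1$, then $R<1$, so $\dot w<0$.
\end{itemize}
Hence no trajectory can enter $\Omega$. A trajectory that is in $\Omega$
at time $t$ has been there since time zero, so
$8\lambda/\omega<z_t\le z_0e^{-3\omega t/8}$. This bounds $t$.
\end{proof}

A \emph{dip} is a maximal time interval on which $w<\omega$.

\begin{lemma}\label{dips}
Every dip is bounded. For every dip $I$ that begins after $t_*$,
\[
\int_I\alpha\D t=O(\eta/\omega).
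\]
\end{lemma}

\begin{proof}
In a dip, $\kappa$ and $\kappa+\nu$ equal $\frac12+O(1/L)$. So
(\ref{req}) and (\ref{rhoeq}) give
\begin{equation}\label{indip}
\lambda/\rho\le\dot r\le\lambda/\rho+5w,\qquad\dot\rho\le0
\qquad\text{whenever } r\le\tfrac52 .
\end{equation}
Thus, as long as the dip lasts, $r$ increases at a rate bounded away
from zero until it reaches $\frac52$, and it does not go below that value
again. The dip splits into three consecutive, possibly empty, intervals
$I_1,I_2,I_3$, on which $r<1.75$, $1.75\le r\le2.05$ and $r>2.05$,
respectively. The first two are bounded. The function
$u=\log(w/(1-4w))$ satisfies $\dot u=R-1$, so
\[
\dot u\le-0.12\ \text{ on }I_1,\qquad \dot u\le0.03\ \text{ on }I_2,
\qquad \dot u\ge0.025\ \text{ on }I_3 .
\]
Hence $I_3$ is bounded as well. On each of $I_1$ and $I_3$, the function
$w$ is monotone with $|\dot w|\ge w/50$. By (\ref{alpha}), each
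contributes at most $50\eta$ to $\int\alpha\D t$. In the same way,
$\int_{I_1}w\D t\le50\omega$.

It remains to treat $I_2$. Let $\mu$ be the value of $\rho/\lambda$ at
its left end. Then $|I_2|\le0.3\mu$ by (\ref{indip}). Let the dip begin
at $t_0>t_*$. We have $R_{t_0}\le1$. Equality is impossible, since it
would give $\dot w=0$ and $\ddot w>0$ at $t_0$. Thus $\dot w_{t_0}<0$ and
$r_{t_0}<r_1$.

Suppose first that $R_{t_0}>\frac34$, so that $r_{t_0}>1$. Then
$z_{t_0}\le8\lambda/\omega$, for otherwise the trajectory would lie in
$\Omega$ just before $t_0$. Since $\rho$ does not increase on $I_1$, we
get $\mu\le8/\omega$ and $\int_{I_2}\alpha\D t\le\eta|I_2|=O(\eta/\omega)$.

Suppose next that $R_{t_0}\le\frac34$, so that $r_{t_0}\le1.5$. On $I_1$,
the ratio $r$ increases by at least $\frac14$, and $\dot r\le1/\mu+5w$.
Therefore $|I_1|\ge\mu(\frac14-250\omega)\ge\mu/5$. Since $u_{t_0}<0$,
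throughout $I_2$ we have
\[
\log w\le u\le-0.12\,\mu/5+0.03\cdot0.3\,\mu\le-\mu/100 .
\]
By (\ref{alpha}),
\[
\int_{I_2}\alpha\D t\le0.3\,\eta\mu\min(1,me^{-\mu/100})=O(\eta\log m)
=O(\eta/\omega).\qedhere
\]
\end{proof}

\begin{proposition}\label{detprop}
For all sufficiently large $L$ and all $\lambda>0$, the system
(\ref{ode}) is globally asymptotically stable, and its equilibrium
$(a^*,b^*,\lambda,\lambda)$ is a sink. As $L\to\infty$,
$(a^*,b^*)/\lambda\to(\frac43,0)$.
\end{proposition}

\begin{proof}
Fix a trajectory.

\step1 \emph{Ultimately few peers are hasty.} Since dips are bounded,
$w\ge\omega$ at arbitrarily late times. As $\dot w\ge-w$, it follows that
$\tau_t\to\infty$. The same inequality shows that $\tau$ increases by at
least $\omega/2$ between the beginning of a dip and the first time in it,
if any, at which $w\le\omega/2$. By (\ref{ode}), (\ref{bounds}) and
(\ref{alpha}),
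\[
\dot\beta=\alpha(1-\beta)-\beta\Bigl(\gamma+\varphi(1-\beta)
+\frac\lambda z\Bigr)
\le\eta w+\alpha1_{\{w<\omega/2\}}-\frac w8\beta .
\]
Consequently
\[
\beta_t\le e^{-\tau_t/8}+8\eta
+\int_0^t\alpha_s1_{\{w_s<\omega/2\}}\,e^{-(\tau_t-\tau_s)/8}\D s .
\]
Number the dips that have gone below $\omega/2$ by time $t$ backwards,
$i=0,1,\dots$. On dip $i$ the exponential factor is at most
$e^{-i\omega/16}$. The dips that begin by time $t_*$ lie in a bounded
interval, so their contribution tends to zero. Lemma \ref{dips} gives
\[
\limsup_{t\to\infty}\beta_t\le8\eta+O(\eta/\omega)\sum_{i\ge0}
e^{-i\omega/16}=O(\eta/\omega^2)=O(L^{-2}).
\]
In particular, ultimately $\nu\le L\beta\le\frac14\le\kappa/2$.

\step2 \emph{The imbalance vanishes.} By (\ref{deq}), $d=|x-y|$ ultimately
satisfies $\dot d\le-\frac12\kappa wr\,d$. (Monotonicity of $d$ is also
the basis of the analysis of the Enforced Friedman system in
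\cite{NRE}.) If $d$ had a positive limit, then
$\int_0^\infty\kappa wr\D t$ would be finite. Then (\ref{rhoeq}) and
$\tau_t\to\infty$ would give $\rho\to0$, contradicting $\rho\ge d$. Hence
$d\to0$.

Since $\dot z\ge\lambda-z$, ultimately $z\ge\lambda/2$. Then $R\le2$
implies $\rho\ge\lambda/8$, and so
$1-4w=d^2/\rho^2\le(8d/\lambda)^2$. Fix $\epsilon>0$. At all late times,
the inequality $1-4w\ge\epsilon$ therefore forces $R>2$ and
$\dot w\ge\epsilon w$. Thus $w\to\frac14$.

\step3 \emph{Convergence.} Given $w$, the equations for $(a,b)$ are
linear with constant input. Their matrix converges to one with positive
off-diagonal entries and negative column sums, whose eigenvalues are
negative. So $(a,b)$ converges to the rest point $(a^*,b^*)$ of the
equations with $w=\frac14$. At that point $\kappa wz+\varphi b=\lambda$,
so $\dot\rho=\kappa wz+\varphi b-2w\rho$ gives $\rho\to2\lambda$. The
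limit is the same for all trajectories, and hence it is the only
equilibrium.

The differential of $w$ vanishes on $\{x=y\}$. In the coordinates
$x-y$, $(a,b)$, $\rho$, the Jacobian at the equilibrium is therefore
block triangular. Its diagonal blocks are $-(\kappa-\nu)wr$, which is
negative by $1^{\mathrm o}$, the matrix just described, and $-\frac12$.
So the equilibrium is a sink. Finally, $\kappa(\frac14)\to3$ and
$b^*/(a^*+b^*)=O(L^{-2})$, which gives the last claim.
\end{proof}

\subsection{Transience of the stochastic Hasty Friedman system}

We identify a state of the Markov process with the vector
\[
S=(a,b,x,y)=(A,\,B,\,X+\tfrac12,\,Y+\tfrac12),
\]
and define $\rho,p,w,r,\tau$ from it as before. This agrees with the
sampling probability $p$ of Section \ref{prelim}. Then $N=z+\rho$ is the
population, including the seed. Each cycle will start in the cone
\[
\Lambda=\bigl\{h\le w\le2h,\quad 2\le r\le2.1,\quad a\le N/100\bigr\}.
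\]
The first part of a cycle is too fast for arrivals to matter, and it is
described by the following deterministic lemma.

\begin{lemma}\label{burst}
Consider (\ref{ode}) with $\lambda=0$, started in $\Lambda$ with $N_0=1$.
Then $\tau_\infty=O(L^{-1/2})$ and $w_t\to0$. Ultimately $r\le0.34$ and
$0.73\le\rho\le1$.
\end{lemma}

\begin{proof}
We argue on the time interval where $\tau\le10^{-3}$. The estimates will
give $\tau=O(L^{-1/2})$ on it, so it is all of $[0,\infty)$. On this
interval, $\dot N=-2w\rho$, $\dot a\le w$ and $\dot r\le2wr$ give
\[
0.998\le N\le1,\qquad a\le0.011,\qquad r\le2.2,\qquad R\le7 .
\]

\step1 \emph{The rare chunk takes off.} While $\kappa\le0.59$, we have
$w\le1/K$ and $\kappa+\nu\le0.6$, so $r$ increases by (\ref{req}). Hence
$R-1\ge2\kappa-1=5\pi_K$ and $\D w/\D\tau\ge2Kw$. This stage has
$\tau$-length $O(K^{-1}\log m)$.

After it, as long as $r\ge1.9$ and $w\le L^{-3/2}$, we have $R\ge1.12$
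and $\D w/\D\tau\ge0.1$. This lasts for a $\tau$-length of at most
$10L^{-3/2}$. Meanwhile $\kappa+\nu\le3+L^{1/2}$, so $\log r$ falls by
only $O(1/L)$. Thus $r$ stays above $1.9$ and $w$ reaches $L^{-3/2}$,
where $\kappa\ge2.99$.

\step2 \emph{The hasty peers download.} As long as $R>1$, the function
$w$ keeps increasing, and $r>\frac13$. So $z>N/4$, $b\ge\frac15$ and
$\dot z\le-\varphi/5$. Hence $\int\varphi\D t\le5$ over this stage, which
must therefore end at a finite time $t'$ with $R=1$. By (\ref{bounds}),
the time spent in it with $w\ge1/L$ is at most 160. Since $\dot w\le6w$,
we get $w=O(1/L)$ throughout the stage. In the range
$L^{-3/2}\le w\le O(1/L)$, (\ref{bounds}) gives $w=O(L^{-1/2})\varphi$.
So the stage has $\tau$-length $O(L^{-1/2})$.

\step3 \emph{The rare chunk collapses.} We have $r_{t'}\le1/2.99$, and so
$r\le0.336$ at all later times. While $\kappa\ge2.9$, (\ref{req}) gives
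$\D\log r/\D\tau\le-0.9$. In this stage $\dot R<0$ whenever $R\le1$, so
$R$ stays below one, and $w$ and $\kappa$ decrease. With
$\theta=\tau-\tau_{t'}$ we obtain $R\le e^{-0.9\theta}$ and
$\D w/\D\tau\le-\theta/2$. As $w_{t'}=O(1/L)$, the stage has
$\tau$-length $O(L^{-1/2})$. It ends in finite time, because $w$ is
bounded away from zero in it.

Once $\kappa\le2.9$, we have $R\le0.975$ and $\dot w\le-w/50$, and these
inequalities persist. So $w\to0$, and the remaining $\tau$-length is
$O(1/L)$. Finally, $\rho=N/(1+r)\ge0.73$.
\end{proof}

We now compare the process with the vector field $F$ of (\ref{ode}). The
rates (\ref{dep}) differ from $w\rho$ by at most one, and all other rates
agree with $F$ exactly. If $D_t$ is the number of departures by time $t$,
then
\begin{equation}\label{semi}
S_t=S_0+\int_0^tF(S_s)\D s+M_t+O(t),\qquad
D_t=\int_0^t2w\rho\D s+M'_t+O(t),
\end{equation}
where $M$ and $M'$ are martingales.

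The expected number of jumps by time $t$ is $O(N_0+\lambda t)$. Indeed,
each peer downloads at most twice. The intensity $\gamma B$ of becoming
patient is at most twice the intensity of first downloads. And each peer
becomes hasty at most once more often than it becomes patient. Since the
jumps are bounded, Doob's inequality gives, for any $n\ge1$,
\begin{equation}\label{doob}
\mathbb P\Bigl(\sup_{s\le t}\,(|M_s|+|M'_s|)>n^{2/3}\Bigr)
=O\bigl((N_0+\lambda t)\,n^{-4/3}\bigr).
\end{equation}
Below, \emph{with high probability} means with probability at least
$1-Cn^{-1/3}$, where $C$ depends only on $L$ and $\lambda$. In proving
such a statement we may take $n$ as large as we please.

\begin{lemma}\label{fall}
Let $S_0\in\Lambda$ and $N_0=n$. With high probability, the process
reaches a state with
\[
w\le h^2,\qquad r\le\tfrac12,\qquad 0.7n\le\rho\le2n
\]
after $O(L^{-1/2})n$ departures.
\end{lemma}

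\begin{proof}
The set $\Lambda\cap\{N=1\}$ is compact. By Lemma \ref{burst} and
continuity in the initial point, there is $T=T(L)$ such that every
trajectory in that lemma satisfies $w<h^2/2$, $r<0.4$ and $\rho>0.72$ at
some time in $[0,T]$. Up to time $T$ these trajectories stay in a compact
subset of $\{x,y>0\}$, near which the vector field is Lipschitz.

The vector field with $\lambda=0$ is homogeneous of degree one. By
(\ref{semi}) and (\ref{doob}), with high probability $S/n$ satisfies its
integral equation on $[0,T]$ up to an error
$O(n^{-1/3}+(\lambda+1)T/n)$. By Gronwall's inequality, $S/n$ is then
uniformly close to the trajectory started at $S_0/n$, with an error
tending to zero as $n\to\infty$. Along that trajectory
$\int2w\rho\D t\le2\tau_\infty$, and (\ref{semi}) gives the bound on
$D_T$.
\end{proof}

In the second part of the cycle, the process and its limit behave
differently.

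\begin{lemma}\label{rise}
Let $\lambda\ge h^{-2}$, and start with $w_0\le h^2$, $r_0\le\frac12$ and
$\rho_0=n$. With high probability, the process reaches a state in
$\Lambda$ with $\rho\ge0.99n$ after $O(\sqrt h\,)n$ departures.
\end{lemma}

\begin{proof}
Assume by symmetry that $y_0<x_0$. In this proof $a,b,x,y,z,\rho,N$ are
divided by $n$, and $\ell=\lambda/n$ is the scaled arrival rate. Let
$\sigma$ be the first time at which
\[
w\ge h,\qquad\text{or}\qquad\tau\ge1/L,\qquad\text{or}\qquad\ell t\ge3 .
\]
For $t\le3/\ell$ we have $t/n\le3h^2$. By (\ref{semi}) and (\ref{doob}),
with high probability the scaled process satisfies (\ref{ode}), with
input $\ell$ and in integral form, up to an error $O(h^2)$ on every
subinterval of $[0,\sigma]$. We work on this event. For large $n$, single
jumps are $O(h^2)$ too.

On $[0,\sigma]$ we then have $N\le5$ and, by (\ref{rhoeq}),
$\rho=1+O(1/L)$. Before $\sigma$ we have $q\le2w<2h$, and both $\kappa$
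and $\kappa+\nu$ equal $\frac12+O(Kh)$. Put
\[
v=z/2-\rho,\qquad\delta=\sqrt h/10,
\]
and note that $Kh=O(L^{-8})\delta$. For $s\le t\le\sigma$, (\ref{form})
gives
\begin{align}
y_t-y_s&=\int_s^t\bigl(v+O(Kh)\bigr)\D\tau+O(h^2),\label{yint}\\
v_t-v_s&=\frac{\ell(t-s)}2+\int_s^t\Bigl(\frac{\rho-3v}2+O(Kh)\Bigr)\D\tau
+O(h^2).\label{vint}
\end{align}
The integrand in (\ref{vint}) is at least $\frac13$ when $v\le0.1$, and
at most $1$ when $v\ge0$.

\step1 \emph{The waiting room fills.} Initially $-1\le v\le-\frac34$ and
$y\le2h^2$. Let $t_1$ and $t_2$ be the first times at which $v\ge-\delta$
and $v\ge\delta$, both truncated at $\sigma$. Before $t_1$, the integrand
in (\ref{yint}) is at most $-\delta/2$. Since $y>0$, this gives
$y=O(h^2)$ on $[0,t_1]$ and $\tau_{t_1}=O(h^2/\delta)$.

Next, (\ref{vint}) gives $\tau_{t_2}-\tau_{t_1}\le7\delta$. Then
(\ref{yint}) gives
\[
y\le14\delta^2+O(h^2)\le0.15h\quad\text{on }[0,t_2].
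\]
By (\ref{vint}) on $[0,t_2]$, also $\ell t_2\le2.1$. So none of the three
conditions defining $\sigma$ holds on $[0,t_2]$. Hence $t_2<\sigma$ and
$v_{t_2}=\delta+O(h^2)$.

\step2 \emph{There is no time to overfill it.} Let $\zeta$ be the first
time after $t_2$ at which $v\notin[\delta/2,0.1]$, truncated at $\sigma$.
In every state, the down-jump intensity of $Y$ is at most $Y$, and its
up-jump intensity is at least
\[
\kappa wZp\ge\tfrac12rp^2\,(Y+\tfrac12).
\]
On $[t_2,\zeta)$ we have
\begin{equation}\label{super}
\tfrac12rp^2=(1+v/\rho)p^2\ge1+\delta/4\qquad\text{and}\qquad Y<n .
\end{equation}
Apply Lemma \ref{bd}, from time $t_2$ on, to the first time at which
(\ref{super}) fails. With Markov's inequality, it shows that
$\zeta-t_2\le\sqrt n$ with high probability. Then
$\ell(\zeta-t_2)\le h^2$ for large $n$, and the arrivals after $t_2$ can
be absorbed in the error terms.

Write $\theta=\tau_t-\tau_{t_2}\le1/L$. On $[t_2,\zeta]$, (\ref{vint})
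now gives
\[
\delta+\theta/3-O(h^2)\le v\le\delta+\theta+O(h^2).
\]
So $v$ does not leave $[\delta/2,0.1]$, and $\zeta=\sigma$. By
(\ref{yint}),
\[
\theta^2/6-O(h^2)\le y\le0.15h+2\delta\theta+\theta^2/2+O(h^2).
\]
Since $y=O(h)$, the left inequality yields $\tau_\sigma=O(\sqrt h\,)<1/L$.
Also $\ell\sigma<3$. Hence $\sigma$ is caused by $w$, and
$h\le w_\sigma\le2h$. Then $y_\sigma\ge h\rho_\sigma\ge0.9h$, and the
right inequality yields
\begin{equation}\label{slow}
\tau_\sigma-\tau_{t_2}\ge\sqrt h .
\end{equation}
Moreover, $r_\sigma=2(1+v_\sigma/\rho_\sigma)\in[2,2.1]$.

\step3 \emph{Almost all waiting peers become hasty.} For
$t_2\le s\le\sigma$, the equation for $a$, together with (\ref{bounds})
and (\ref{alpha}), gives
\[
a_\sigma\le a_s-\frac{\eta m}4\int_s^\sigma a\D\tau+O(\sqrt h\,).
\]
Take $s=t_2$ and use (\ref{slow}) and $a\le5$. The minimum of $a$ on
$[t_2,\sigma]$ is then at most $24/(\eta m\sqrt h\,)=24/L$. Taking for
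$s$ a time at which this minimum is attained, we get $a_\sigma=O(1/L)$.
Thus $S_\sigma\in\Lambda$ and $\rho_\sigma\ge0.99$. Finally, (\ref{semi})
gives $D_\sigma/n=O(\tau_\sigma+h^2)=O(\sqrt h\,)$.
\end{proof}

\begin{proposition}\label{stochprop}
There is an absolute constant $C_0$ with the following property. For all
sufficiently large $L$ and all $\lambda\ge L^{44}$, the stochastic Hasty
Friedman system is transient, so that $N_t\to\infty$ almost surely. From
every initial state, with positive probability,
\[
\liminf_{t\to\infty}\frac{N_t}{\lambda t}\ge1-\frac{C_0}{\sqrt L}
\qquad\text{and}\qquad\limsup_{t\to\infty}w_t\ge h .
\]
\end{proposition}

\begin{proof}
Start in $\Lambda$ with $N_0=n$. Apply Lemma \ref{fall} and then, by the
strong Markov property, Lemma \ref{rise}. With high probability, the
process returns to $\Lambda$ with
\[
N=(1+r)\rho\ge3\cdot0.99\cdot0.7\,n>2n,
\]
after at most $\frac12C_0L^{-1/2}n$ departures, for a suitable absolute
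$C_0$. Call this a successful cycle. The cone $\Lambda$ contains states
with arbitrarily large $n$, and
\[
\sum_{i\ge0}C(2^in)^{-1/3}<1
\]
when $n$ is large. From such a state, all cycles succeed with positive
probability.

On this event, let $T_i$ be the starting time of cycle $i$, and let $P_t$
be the number of arrivals by time $t$. Since
$2^in\le N_{T_i}\le N_0+P_{T_i}$, we have $T_i\to\infty$. Also
$w_{T_i}\ge h$. For $T_i\le t\le T_{i+1}$,
\[
D_t\le\frac{C_0}{2\sqrt L}\sum_{j\le i}N_{T_j}
\le\frac{C_0}{\sqrt L}\,N_{T_i}\le\frac{C_0}{\sqrt L}\,(N_0+P_t).
\]
The growth estimate follows from $N_t=N_0+P_t-D_t$ and
$P_t/t\to\lambda$. By irreducibility, the same event has positive
probability from every initial state, and the process is transient.
\end{proof}

\section{Concluding remarks}\label{concl}

For memoryless waiting room algorithms, a proof that the large system
limit is globally asymptotically stable also proves stochastic
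stability. This transfer cannot be extended to algorithms with one bit
of memory, even if the equilibrium is a sink and the input rate is
large. For the Hasty Friedman system, the equilibrium population of the
limit is close to $\frac{10}3\lambda$, as for the Enforced Friedman
system. Yet with positive probability the stochastic system serves, in
the long run, at most a fraction $C_0/\sqrt L$ of its arrivals.

The example was built to make this point and is not a practical
algorithm. We have not optimised its constants, and the sample size and
input rate required by the proof are enormous. Transience is an almost
sure statement, whereas the linear growth rate is proved only with
positive probability. We do not know whether a one-bit example exists
with three contacts per round, or whether the implication in Proposition
\ref{memless} from the limit to the stochastic system survives without
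symmetry between the chunks.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{bd}]
We may assume $Y_0<n$. Let $c=2/\epsilon$ and
$\Phi(Y)=\sum_{i=1}^Y1/(i+c)$. We have
$Y+1+c\le(1+\epsilon/2)(Y+c)$ and
$(1+\epsilon)/(1+\epsilon/2)\ge1+\epsilon/3$. Before $\zeta$, the drift of
$\Phi(Y)$ is therefore at least
\[
\frac{(1+\epsilon)(Y+\frac12)}{Y+1+c}-\frac{Y}{Y+c}
\ge\frac{\epsilon Y/3+1/2}{Y+c}\ge\frac\epsilon4 .
\]
Since $Y_{t\wedge\zeta}\le n$, Dynkin's formula gives
$\frac\epsilon4\,\mathbb E(t\wedge\zeta)\le\Phi(n)\le1+\log n$. Now let
$t\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} A.~Agazzi and L.~Laurence. Noise-induced stabilization in a
chemical reaction network without boundary effects. arXiv:2506.12163,
2025.

\bibitem{AM} A.~Agazzi and J.~C. Mattingly. Seemingly stable chemical
kinetics can be stable, marginally stable, or unstable.
arXiv:1810.06547, 2018.

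\bibitem{ACKN} D.~F. Anderson, D.~Cappelletti, J.~Kim and T.~D. Nguyen.
Tier structure of strongly endotactic reaction networks.
\emph{Stochastic Process. Appl.} 130, 2020.

\bibitem{BW} O.~Bilgen and A.~B. Wagner. A new stable peer-to-peer
protocol with non-persistent peers. arXiv:1708.09087, 2017.

\bibitem{Dai} J.~G. Dai. On positive Harris recurrence of multiclass
queueing networks: a unified approach via fluid limit models.
\emph{Ann. Appl. Probab.} 5:49--77, 1995.

\bibitem{HZ} B.~Hajek and J.~Zhu. The missing piece syndrome in
peer-to-peer communication. \emph{Stochastic Systems} 1:246--273, 2011.

\bibitem{JKPS} H.~Jard\'on-Kojakhmetov, C.~Kuehn, A.~Pugliese and
M.~Sensi. A geometric analysis of the SIR, SIRS and SIRWS
epidemiological models. \emph{Nonlinear Anal. Real World Appl.} 58, 2021.

\bibitem{KMS} N.~Khan, M.~Moharrami and V.~Subramanian. Rarest-first with
probabilistic-mode-suppression. arXiv:2211.00213, 2022.

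\bibitem{Kurtz} T.~G. Kurtz. \emph{Approximation of Population
Processes}. SIAM, 1981.

\bibitem{LS} C.~Lobry and T.~Sari. Migrations in the
Rosenzweig--MacArthur model and the ``atto-fox'' problem. \emph{ARIMA}
20, 2015.

\bibitem{MV} L.~Massouli\'e and M.~Vojnovi\'c. Coupon replication
systems. \emph{ACM SIGMETRICS Perform. Eval. Rev.} 33(1):2--13, 2005.

\bibitem{NRE} I.~Norros, H.~Reittu and T.~Eirola. On the stability of
two-chunk file-sharing systems. arXiv:0910.5577, 2009 (the version cited
here); \emph{Queueing Systems} 67:183--206, 2011.

\bibitem{OAN} B.~O\u{g}uz, V.~Anantharam and I.~Norros. Stable, scalable,
decentralized P2P file sharing with non-altruistic peers.
arXiv:1107.3166, 2011.

\bibitem{RPS} V.~Reddyvari et al. Mode-suppression: a simple, stable and
scalable chunk-sharing algorithm for P2P networks. arXiv:1904.04191,
2019.

\bibitem{RS} A.~N. Rybko and A.~L. Stolyar. Ergodicity of stochastic
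processes describing the operation of open queueing networks.
\emph{Problems Inform. Transmission} 28:199--220, 1992.

\bibitem{ZH} J.~Zhu and B.~Hajek. Stability of a peer-to-peer
communication system. arXiv:1110.2753, 2011.

\end{thebibliography}

\end{document}
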